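# PARAMETER-FREE SELECTION POLICIES FOR CANDIDATE DRUGS WITH NESTED RISKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate drugs that share a target or a lead series tend to fail together. Charalambous and Gittins (2008) found the form of the optimal selection policy for a two-level model with known probabilities. We ask what is lost by knowing none of the probabilities. We allow any number of nested levels with unlimited supply, any hierarchically exchangeable law of outcomes, and geometrically diminishing returns. A candidate that departs from its predecessors at level $k$ takes a known time $t_k$, where $t_1\ge\dots\ge t_D>t_{D+1}=0$. Put $\kappa=\sum_k(1-t_{k+1}/t_k)$.

We construct a schedule, depending on the times alone, which when run $\kappa$ times as fast matches every schedule at every date, apart from a fixed lag. At normal speed a randomized cyclic schedule earns a fraction $1/\kappa$ of the best value, again with a fixed lag. No smaller constant than $\kappa$ is valid for all rates of diminishing returns.

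We also allow success-or-failure feedback from trials and compare with all adaptive policies, still with a fixed lag. If each unit is simply good or bad, the fraction is $1/\kappa$ for immediate results and at least $1/(2\kappa)$ for any fixed delay. For general laws and immediate results, a fraction independent of the law and of the rate of diminishing returns is attainable with two levels, but in general not with three.

*Keywords:* Pharmaceutical research; stochastic scheduling; hierarchical exchangeability; minimax policy; competitive analysis

2020 Mathematics Subject Classification: Primary 90B36; Secondary 60G09; 60E15; 68W27

## 1. Introduction

The risks in drug discovery are nested. A biological target may be unsuitable, a *lead series* (LS) aimed at that target may have a defect common to all its members, and an individual *development compound* (DC) may fail for reasons of its own. A close relative of an existing DC is quick to make, but it is exposed to most of the same risks. A distant one is slow to make and gives a more nearly independent chance of success. A selection policy has to balance these effects at every level.

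Yu and Gittins [10] studied this balance numerically. Charalambous and Gittins [3] solved two simplified versions in which each LS is either good or bad. With set-up times, discounting and an unlimited supply of LS, they showed that it is optimal to take the same number of DCs from each LS in succession. They asked how far such rules carry over to less restricted models, and proposed adding feedback from clinical trials. Qu and Gittins [8] later studied forwards induction policies, which perform well without always being optimal. All these policies are computed from a specified probability model. For a new target there are few data from which to estimate its parameters, or even to choose its form.

In this paper we determine how well one can do without such a model. The policies we give use only the times needed to make DCs. They are compared with policies designed with full knowledge of the law of the outcomes, about which we assume nothing except symmetry. Without feedback we obtain the exact worst-case constant, for every depth and every set of times. With feedback we obtain guarantees in some cases, and show that none is possible in another.

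Several ideas from other fields are used. The question is in the spirit of Luby *et al.* [6], who found a universal restart schedule for randomized algorithms. There the running time is unknown and every restart begins afresh, whereas here work can be reused and the dependence is unknown. Comparison at increased speed is due to Kalyanasundaram and Pruhs [4]. With two levels our rule resembles the rent-or-buy rule of Karlin *et al.* [5]. Nested policies with power-of-two ratios are familiar from Roundy [9], and random offsets are a standard device in such rounding. With feedback, the two-level problem is a bandit with infinitely many arms and set-up times; see Berry *et al.* [2] for a known prior and no set-up times.

The closest mathematical result is the comparison theorem for trees of Pemantle and Peres [7], which we use in Lemma 1. If each time $t_k$, $k<D$, is an integer multiple of the next, that theorem leads quickly to the guarantee of Theorem 2. For other times, rounding to this case loses a factor of up to 2. The main new inequality, Lemma 2, shows that a suitable mixture of trees loses nothing.

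## 2. Aims

We consider two models, which differ only in the information available during the project.

**Model A (no feedback).** The project is the root of a tree with levels $1,\dots,D$. We call the vertices *units*. Every unit above level $D$ has infinitely many children, and the units at level $D$ are the DCs. For $D=3$ the levels might be targets, LS and DCs.

All units, including the root, carry independent hidden labels, uniform on $[0,1]$. A *risk model* is a Borel set $B\subset[0,1]^{D+1}$. A DC is successful if the labels $(X_0,\dots,X_D)$ on the path from the root to it lie in $B$. By the representation theorem of Austin and Panchenko [1], every law of outcomes that is invariant under the automorphisms of the tree has this form. Bayesian uncertainty about parameters is included through $X_0$.

A *gate model* has $B=\prod_{k=0}^D[0,p_k]$. Each unit is then good or bad, and a DC succeeds when every unit on its path is good. The model of [3] is the gate model with $D=2$.

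DCs are made one at a time. A DC takes time $t_k$ if the first previously unused unit on its path below the root is at level $k$. Here $t_1\ge\dots\ge t_D>0$. The $n$th successful DC earns $\lambda^{n-1}$ on completion, where $0\le\lambda<1$ and $0^0=1$. Thus $n$ successes earn
$$u(n)=\frac{1-\lambda^n}{1-\lambda}.$$
A *schedule* is a sequence of distinct DCs, chosen in advance and possibly at random.

**Model B (feedback).** This is Model A, except that the success or failure of each DC is reported a fixed time $d\ge0$ after its completion. An *adaptive policy* chooses each DC using the reports received so far, and may randomize.

For a policy $\pi$, let $N_\pi(t)$ be the number of successful DCs completed by time $t$. The expected reward by that time, and the total expected discounted reward at rate $\gamma>0$, are
$$v_\pi(t)=\mathrm E\,u(N_\pi(t)),\qquad R(\pi)=\int_0^\infty\gamma e^{-\gamma t}v_\pi(t)\,dt .$$
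A policy is *parameter-free* if it depends only on $t_1,\dots,t_D$ and, in Model B, on the reports. We look for parameter-free policies $\sigma$ such that
$$v_\sigma(st+C)\ge r\,v_\pi(t)\quad\text{for all }t\ge0, \tag{1}$$
whatever the risk model and the competing policy $\pi$. We call $s$ the *speed*, $C$ the *lag* and $r$ the *fraction*. When $s=1$, (1) implies that $R(\sigma)\ge re^{-\gamma C}R(\pi)$ for every $\gamma$.

The answer is governed by
$$\kappa=\sum_{k=1}^D\Bigl(1-\frac{t_{k+1}}{t_k}\Bigr),\qquad t_{D+1}=0 .$$
This constant satisfies $1\le\kappa\le\min\{D,\,1+\log(t_1/t_D)\}$. For two levels it is $2-t_2/t_1$. If a DC is made in $D$ steps of equal length, any initial part of which can be reused, then $\kappa=1+\frac12+\dots+\frac1D$.

Section 3 bounds the value of every set of DCs in terms of the time needed to make it. Section 4.1 shows that in Model A the smallest value of $s/r$ that can be guaranteed for all $\lambda$ is $\kappa$, and that it is attained both with $r=1$ and with $s=1$. Section 4.2 treats Model B, and Section 5 discusses the scope of the results.

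## 3. The value of a set of candidate drugs

### 3.1. Assumptions and notation

A *portfolio* $T$ is a finite set of DCs. We use the following notation.

- $n_k(T)$: the number of level-$k$ units used by $T$.
- $c_k=t_k-t_{k+1}$ and $x_k=t_1/t_k$.
- $L(T)=\sum_kc_kn_k(T)$: the time needed to make $T$, in any order.
- $N(T)$: the number of successful DCs in $T$.
- $g(T)=-\log\mathrm E[\lambda^{N(T)}\mid X_0]$: the *exponent* of $T$.

Given $X_0$, the expected reward from $T$ is $(1-e^{-g(T)})/(1-\lambda)$. The exponent does not decrease when DCs are added. It is additive over portfolios that have no level-1 unit in common.

In proving guarantees we fix $X_0$ and average over it at the end. We also take $\lambda>0$, so that exponents are finite. The case $\lambda=0$ follows by letting $\lambda\downarrow0$, since our policies do not depend on $\lambda$.

### 3.2. Blocks

A *block* is a portfolio with a single level-1 unit, in which all units at any given level have the same number of children. For $1\le w<2$ define
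$$b_k(w)=\min\{2^j:\ j=0,1,2,\dots,\ 2^jw\ge x_k\}.$$
Then $b_1(w)=1$ and $b_k(w)$ divides $b_{k+1}(w)$. Let $U_w$ be the block with $b_k(w)$ units at level $k$.

If $2^j<x_k\le2^{j+1}$, then $b_k(w)$ equals $2^{j+1}$ for $w<x_k/2^j$ and $2^j$ otherwise. Hence
$$\int_1^2b_k(w)\,dw=x_k,\qquad \int_1^2L(U_w)\,dw=\kappa t_1. \tag{2}$$

For example, let the times be $(3,2,1)$, so that $\kappa=11/6$. For $w<3/2$, the block is a target with two LS of two DCs each. For $w\ge3/2$, it is a target with one LS of two DCs.

### 3.3. A bound for every portfolio

A rooted tree is *spherically symmetric* if vertices at the same level have the same number of children. We use the following result [7, Theorem 1].

> Let $\Gamma$ and $\Gamma'$ be finite trees of height $D$. Suppose that $\Gamma$ is spherically symmetric and has at least as many vertices as $\Gamma'$ at every level. Give the non-root vertices independent, identically distributed real labels. Then, for any Borel subset of $\mathbb R^D$, the probability that the labels along some path to level $D$ lie in that set is at least as large for $\Gamma$ as for $\Gamma'$.

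**Lemma 1.** *Let $U$ be a block and $a>0$ a real number. If $n_k(T)\le a\,n_k(U)$ for all $k$, then $g(T)\le a\,g(U)$.*

*Proof.* Mark each DC independently with probability $1-\lambda$. The mark may be encoded in the DC's label. Then $e^{-g(T)}$ is the probability that no DC of $T$ is both successful and marked.

Apply the quoted theorem with $\Gamma'$ made of $m$ copies of $T$, and $\Gamma$ made of $\lceil ma\rceil$ copies of $U$, the copies being joined at the root. It gives $m\,g(T)\le\lceil ma\rceil g(U)$. Divide by $m$ and let $m\to\infty$. ∎

**Lemma 2.** *Let $T$ be a nonempty portfolio, and put $a(w)=\max_kn_k(T)/b_k(w)$. Then*
$$\int_1^2\frac{dw}{a(w)}\ge\frac{t_1}{L(T)} .$$

*Proof.* Write $n_k=n_k(T)$ and $n_0=0$. Let $n(x)=\max\{n_k:x_k\le x\}$ for $x\ge1$, and $n(x)=0$ for $x<1$. Summation by parts gives
$$\frac{L(T)}{t_1}=\sum_{k=1}^D\frac{n_k-n_{k-1}}{x_k}=\int_0^\infty\frac{n(x)}{x^2}\,dx. \tag{3}$$
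For $x>0$ put
$$A(x)=\max_{j\in\mathbb Z}2^{-j}n(2^jx).$$
The function $A$ is positive and nondecreasing, and it agrees with $a$ on $[1,2)$. It also satisfies $A(2x)=2A(x)$. Therefore both of the measures $A(x)x^{-2}\,dx$ and $dx/A(x)$ are invariant under $x\mapsto2x$.

For $w\in[1,2)$, let $j(w)$ be the least $j$ attaining the maximum, and put $E=\{2^{j(w)}w:1\le w<2\}$. This is a bounded Borel set on which $n=A$. It meets each orbit of $x\mapsto 2x$ exactly once.

Let $z=\sup E$ and $H=A(z-)$. Since $n=A$ on $E$ and $n$ is nondecreasing, we have $n(x)\ge H$ for $x>z$. Restricting the integral in (3) to $E\cup(z,\infty)$ and using invariance, we obtain
$$\frac{L(T)}{t_1}\ge\int_{z/2}^z\frac{A(x)}{x^2}\,dx+\frac Hz .$$
On $(z/2,z)$ we have $A\le H$ and $x^{-2}\le4z^{-2}$, so
$$\frac Hz=\int_{z/2}^zH\Bigl(\frac4{z^2}-\frac1{x^2}\Bigr)dx\ge\int_{z/2}^zA(x)\Bigl(\frac4{z^2}-\frac1{x^2}\Bigr)dx .$$
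Thus $L(T)/t_1\ge4z^{-2}\int_{z/2}^zA(x)\,dx$. By invariance and the Cauchy–Schwarz inequality,
$$\frac{L(T)}{t_1}\int_1^2\frac{dw}{a(w)}\ge\frac4{z^2}\int_{z/2}^zA(x)\,dx\int_{z/2}^z\frac{dx}{A(x)}\ge1 .\qquad∎$$

**Theorem 1.** *Let $\rho=t_1^{-1}\int_1^2g(U_w)\,dw$. For every risk model, every $\lambda\in(0,1)$ and every portfolio $T$,*
$$g(T)\le\rho L(T).$$

*Proof.* We may assume that $T$ is nonempty. Lemma 1 gives $g(U_w)\ge g(T)/a(w)$. Integrate over $w$ and apply Lemma 2. ∎

An average block therefore has as large an exponent as any portfolio can achieve per $t_1$ units of time. By (2), an average block takes time $\kappa t_1$.

No DC is completed before time $t_1$. Given $X_0$, every schedule $\pi$ consequently satisfies
$$(1-\lambda)v_\pi(t)\le(1-e^{-\rho t})\,\mathbf 1\{t\ge t_1\}. \tag{4}$$

## 4. Parameter-free selection policies

### 4.1. Model A (no feedback)

*4.1.1. Background.* Our schedules make a succession of blocks, each in a new level-1 unit. Each block is made *depth first*: all its DCs within a unit are completed before that unit is left. As with the optimal policy of [3], there is no switching back.

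Two points need attention. The blocks must occur in the right proportions, and an unfinished block must already have earned its share of the exponent.

*4.1.2. Policy derivation.* Each of $b_2,\dots,b_D$ has at most one jump. Hence $[1,2)$ splits into at most $D$ intervals on each of which $U_w$ is constant. Put $\ell=\lceil\log_2D\rceil$.

**Lemma 3.** *There is a sequence $w_1,w_2,\dots$, depending only on the times, such that for every $M$ and every risk model*
$$\sum_{i=1}^Mg(U_{w_i})\ge M\rho t_1,\qquad\sum_{i=1}^ML(U_{w_i})\le(M+\ell)\kappa t_1 .$$

*Proof.* Consider at most $2^\ell$ ordered classes with positive probabilities. We claim that the terms of a sequence can be assigned to them with the following property: any initial segment of classes, of total probability $P$, receives between $MP$ and $MP+\ell$ of the first $M$ terms.

This is trivial for one class. Otherwise split the classes into a left and a right group, each with at most $2^{\ell-1}$ classes. Let $q$ be the probability of the left group. Send terms to the left so that $M'=\lceil Mq\rceil$ of the first $M$ go there, for every $M$, and use induction within each group.

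An initial segment ends in one of the groups; let $f$ be the fraction of that group's probability which it covers. It receives $M'f$ terms in the case of the left group, and $M'+(M-M')f$ in the case of the right, plus an error in $[0,\ell-1]$. Both expressions lie in $[MP,MP+1]$. This proves the claim.

Apply the claim to the intervals, with their lengths as probabilities. Let $F$ be a nonincreasing function that is constant on each interval. Summation by parts gives
$$0\le\sum_{i=1}^MF(w_i)-M\int_1^2F(w)\,dw\le\ell\,(\max F-\min F).$$
By Lemma 1 we may take $F(w)=g(U_w)$, which gives the first inequality. For $F(w)=L(U_w)$ we have $\max F\le2\min F$. Hence $\max F-\min F\le\kappa t_1$ by (2), and the second inequality follows. ∎

The *cyclic schedule* of a block $U$ makes copies of $U$ for ever, depth first.

**Lemma 4.** *Let $S(t)$ be the portfolio completed by time $t$ under the cyclic schedule of $U$. Then, for $t\ge t_1$,*
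$$g(S(t))\ge(t-t_1)\,\frac{g(U)}{L(U)} .$$

*Proof.* We use induction on $D$. For $D=1$ the claim follows from $\lfloor t/t_1\rfloor\ge t/t_1-1$.

Let $D>1$, and write $L=L(U)$ and $t-t_1=mL+s$, where $m$ is an integer and $0\le s<L$. The first $m$ blocks are complete. By additivity it suffices to show that the completed part $S'$ of the next block satisfies $g(S')\ge(s/L)g(U)$.

That block consists of $b=n_2(U)$ sub-blocks on levels $2,\dots,D$, each taking time $L'=(L-c_1)/b$. The set $S'$ is what the cyclic schedule of a sub-block completes in time $t_2+s$, if it is stopped after $b$ sub-blocks.

Condition also on the label $X_1$ of the block's level-1 unit, and let $g'$ be the resulting exponent of a sub-block. By induction, the conditional exponent of $S'$ is at least
$$\min\{s/L',b\}\,g'\ge(s/L)\,bg' .$$
Averaging over $X_1$ and using Jensen's inequality, we get
$$e^{-g(S')}\le\mathrm E\bigl[(e^{-bg'})^{s/L}\bigr]\le\bigl(\mathrm E\,e^{-bg'}\bigr)^{s/L}=e^{-(s/L)g(U)} .\qquad∎$$

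*4.1.3. The policies and their optimality.* Let $\sigma_1$ be the schedule that makes the blocks $U_{w_1},U_{w_2},\dots$ of Lemma 3.

**Theorem 2.** *For every risk model, every $\lambda\in[0,1)$, every schedule $\pi$ and every $t\ge0$,*
$$v_{\sigma_1}\bigl(\kappa t+\kappa(\ell+1)t_1\bigr)\ge v_\pi(t).$$

*Proof.* Let $M=\lceil t/t_1\rceil$. By Lemma 3, the first $M$ blocks are complete at the stated time, and their exponent is at least $\rho t$. Now use (4). ∎

To define $\sigma_2$, draw $W$ once from the density $L(U_w)/(\kappa t_1)$ on $[1,2)$, and then follow the cyclic schedule of $U_W$. In the example of Section 3.2, $\sigma_1$ alternates between the two blocks. The schedule $\sigma_2$ repeats the larger one with probability $7/11$ and the smaller one otherwise.

**Theorem 3.** *For every risk model, every $\lambda\in[0,1)$, every schedule $\pi$, and all $t\ge0$ and $\gamma>0$,*
$$v_{\sigma_2}(t+t_1)\ge\frac{v_\pi(t)}{\kappa},\qquad R(\sigma_2)\ge\frac{R(\pi)}{\kappa(1+\gamma t_1)} .$$

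*Proof.* Fix $X_0$. By (4) we may assume that $\rho>0$. Let $\rho_w=g(U_w)/L(U_w)$. Theorem 1 gives $\rho_w\le\rho$, and the choice of density gives $\mathrm E\rho_W=\rho/\kappa$. By Lemma 4 and concavity,
$$(1-\lambda)v_{\sigma_2}(t+t_1)\ge\mathrm E[1-e^{-\rho_Wt}]\ge\mathrm E\Bigl[\frac{\rho_W}{\rho}\Bigr](1-e^{-\rho t})=\frac{1-e^{-\rho t}}{\kappa}. \tag{5}$$
Together with (4), this proves the first assertion. Integrating (5) and (4) gives
$$(1-\lambda)R(\sigma_2)\ge\frac{e^{-\gamma t_1}\rho}{\kappa(\gamma+\rho)},$$
$$(1-\lambda)R(\pi)\le e^{-\gamma t_1}\Bigl(1-\frac{\gamma e^{-\rho t_1}}{\gamma+\rho}\Bigr)\le\frac{e^{-\gamma t_1}\rho(1+\gamma t_1)}{\gamma+\rho}.$$
The second assertion follows. ∎

In Model 3 of [3], the time taken to obtain a DC from a new LS is random, but it is independent of the outcomes. Replacing it by the constant time with the same expected discount factor leaves $R$ unchanged for every schedule. With this choice of $t_1$, the second assertion of Theorem 3 applies to that model too.

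The constant $\kappa$ cannot be improved, even for gate models and even by using feedback. For an adaptive policy $\sigma$, let $\sigma^0$ be the schedule it follows when every report is a failure. The two policies agree up to and including the first successful DC.

**Theorem 4.** *Let $\sigma$ be a schedule or an adaptive policy. It may depend on the times, $\lambda$ and $\gamma$, but not on the risk model.*

(i) *If (1) holds for all gate models and all schedules $\pi$, then $s\ge(1-\lambda)\kappa r$.*

(ii) *If $R(\sigma)\ge rR(\pi)$ for all gate models and all schedules $\pi$, then $(1-\lambda)\kappa r\le e^{\gamma t_1}$.*

*Proof.* Let $\nu_k(t)$ be the expected number of level-$k$ units in the portfolio completed by $\sigma^0$ by time $t$. Then
$$\sum_kc_k\nu_k(t)\le t. \tag{6}$$
Fix $k$, and take the gate model with $p_k=\varepsilon$ and all other probabilities equal to 1. A union bound on the probability of any success gives $(1-\lambda)v_\sigma(t)\le\varepsilon\nu_k(t)$.

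Let $\pi_k$ stay within one unit at level $k-1$, using a new level-$k$ unit for each DC. It completes at least $(t-t_1)^+/t_k$ DCs by time $t$, and these succeed independently. Hence
$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}v_{\pi_k}(t)\ge(t-t_1)^+/t_k .$$

Under (1) it follows that $\nu_k(st+C)\ge(1-\lambda)r(t-t_1)^+/t_k$. Multiply by $c_k$, sum over $k$ and use (6). This gives $st+C\ge(1-\lambda)\kappa r(t-t_1)^+$, and (i) follows on letting $t\to\infty$.

In case (ii), Fatou's lemma gives
$$\int_0^\infty\gamma e^{-\gamma t}\nu_k(t)\,dt\ge\frac{(1-\lambda)re^{-\gamma t_1}}{\gamma t_k}.$$
Multiplying by $c_k$ and summing makes the left-hand side at most $1/\gamma$, which proves (ii). ∎

Thus the speed in Theorem 2 and the fraction in Theorem 3 are optimal for $\lambda=0$. They are also the best that hold for all $\lambda\in(0,1)$. For $\lambda=0$, the best fraction of the optimal discounted reward that can be guaranteed lies between $1/(\kappa(1+\gamma t_1))$ and $e^{\gamma t_1}/\kappa$.

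### 4.2. Model B (feedback)

*4.2.1. Background.* The competitor $\pi$ is now any adaptive policy, including a Bayes-optimal policy for the true risk model.

When $\lambda=0$ only the first success counts, so $v_\pi=v_{\pi^0}$. Theorems 2 and 3 then hold against adaptive policies, for all risk models and all delays. In particular, let $\tau$ and $\tau'$ be the completion times of the first successful DC under $\pi$ and $\sigma_2$. Then
$$\mathrm P(\tau'\le t+t_1)\ge\kappa^{-1}\,\mathrm P(\tau\le t)\quad\text{for all }t.$$
Taking nonnegative combinations of these inequalities gives
$$\mathrm E\,\phi(t+t_1-\tau')\ge\kappa^{-1}\,\mathrm E\,\phi(t-\tau) \tag{7}$$
for every nondecreasing, right-continuous step function $\phi$ that vanishes on $[-\infty,0)$.

When $\lambda>0$, a success also shows where to look next. The effect of this depends on the class of risk models.

*4.2.2. Gate models of any depth.* Let $\sigma_3$ follow $\sigma_2$ until a success has been reported. After finishing any DC then in progress, it takes all further DCs from the parent unit of that success.

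**Theorem 5.** *For every gate model, every $\lambda\in[0,1)$, every adaptive policy $\pi$ and every $t\ge0$,*
$$v_{\sigma_3}(t+t_1)\ge\frac{v_\pi(t)}{\kappa}\quad\text{if }d=0,\qquad v_{\sigma_3}(t+2t_1)\ge\frac{v_\pi(t)}{2\kappa}\quad\text{for any }d .$$

*Proof.* Under any policy, the level-$D$ label of each new DC is independent of the past. Call the DC *sound* if this label is at most $p_D$. Only sound DCs can succeed, and every DC takes time at least $t_D$. After its switch, $\sigma_3$ completes a DC every $t_D$ time units, and each sound one succeeds. Let $Y(s)$ be binomial with parameters $\lfloor s^+/t_D\rfloor$ and $p_D$.

Suppose that $d=0$, and put $\phi(s)=\mathbf 1\{s\ge0\}\,\mathrm E\,u(1+Y(s))$. Then
$$v_\pi(t)\le\mathrm E\,\phi(t-\tau),\qquad v_{\sigma_3}(t+t_1)=\mathrm E\,\phi(t+t_1-\tau').$$
The first assertion follows from (7).

For general $d$, put $\psi(s)=\mathrm E\,u(Y(s-d))$. Every DC that $\pi$ starts before time $\tau+d$ is also made by $\pi^0$, at the same time. Since $u$ is subadditive,
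$$v_\pi(t)\le v_{\pi^0}(t)+\mathrm E\,\psi(t-\tau). \tag{8}$$
We show that each term on the right is at most $\kappa\,v_{\sigma_3}(t+2t_1)$.

For the first term, give the $i$th DC the same level-$D$ label under $\sigma_2$ and $\sigma_3$. The policy $\sigma_3$ then completes its $i$th DC no later than $\sigma_2$ does, and that DC succeeds whenever the one made by $\sigma_2$ does. So $v_{\sigma_3}\ge v_{\sigma_2}$, and Theorem 3 applies.

For the second term, note that $\sigma_3$ switches by time $\tau'+d+t_1$. Hence $v_{\sigma_3}(t+2t_1)\ge\mathrm E\,\psi(t+t_1-\tau')$, and (7) applies. ∎

*4.2.3. Arbitrary risks on two levels.* Let $D=2$ and $d=0$. Given $X_0$, the LS have independent success probabilities $\theta$ with an arbitrary common law. Given its $\theta$, the DCs of an LS succeed independently.

Put $h=\lceil t_1/t_2\rceil$. The policy $\sigma_4$ works in rounds, each with two steps.

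1. Take $h$ DCs from a new LS.
2. If there has been any success so far, take $h$ *follow-up* DCs, one at a time. Take each from an LS $i$ that minimizes $(e_i+1)/s_i$ among those with $s_i\ge1$. Here $s_i$ is the current number of successes in LS $i$, and $e_i$ is its current number of follow-up DCs.

Since $(h-1)t_2<t_1$, a round takes time at most $4t_1$.

Fix $X_0$ and $t\ge t_1$, and put $M=\lfloor t/t_1\rfloor$. The formula for $u$ defines an increasing concave function on $[0,\infty)$. For a typical LS, let $Q$ be the event that its first $h$ DCs include a success, and put
$$Z=\mathbf 1_Q\,u(1+Mh\theta),\qquad I=\int_0^\infty\min\{1,M\,\mathrm P(Z>z)\}\,dz .$$

**Lemma 5.** *Every adaptive policy satisfies $v_\pi(t)\le2I$.*

*Proof.* Divide the DCs of each LS into consecutive batches of $h$. Taking $n$ DCs from one LS requires time $t_1+(n-1)t_2\ge t_1\lceil n/h\rceil$. So the DCs completed by time $t$ belong to at most $M$ batches, and there are at most $Mh$ of them.

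Let $y\ge0$ be the least number with $M\,\mathrm P(Q,\theta>y)\le1$. Since $u$ is subadditive, we may treat the LS with $\theta\le y$ as one group, and each of the other LS separately.

The first group yields at most $Mhy$ successes in expectation. By Jensen's inequality it contributes at most $u(Mhy)$. This is zero if $y=0$. Otherwise $M\,\mathrm P(Q,\theta\ge y)\ge1$, and so $u(Mhy)\le I$.

Charge the contribution of each remaining LS to the batch containing its first success. At most $Mh$ DCs follow that success. Consider a batch begun in an LS that has so far had only failures. Given $\theta$, its expected charge is at most
$$\mathbf 1\{\theta>y\}\,\bigl(1-(1-\theta)^h\bigr)\,u(1+Mh\theta).$$
This expression is nondecreasing in $\theta$, and conditioning on failures makes $\theta$ stochastically smaller. Given the observed history, the expected charge is therefore at most $\mathrm E[Z;\theta>y]$. The total expected charge is at most
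$$M\,\mathrm E[Z;\theta>y]=\int_0^\infty M\,\mathrm P(Z>z,\theta>y)\,dz\le I,$$
where the last step uses the choice of $y$. ∎

**Lemma 6.** *We have $v_{\sigma_4}(t+7t_1)\ge(1-e^{-1})I/272$.*

*Proof.* Let $m=\lceil M/8\rceil$. The first $2m$ rounds are complete by time $t+7t_1$. Let $N$ be the number of successes in these rounds, and let $Z^*$ be the largest value of $Z$ among the first $m$ LS. Since $1-(1-p)^m\ge(1-e^{-1})\min\{1,mp\}$,
$$\mathrm EZ^*\ge(1-e^{-1})I/8. \tag{9}$$

Condition on the success probabilities of these $m$ LS and on their first $h$ outcomes. Suppose that $Z^*>0$, and choose an LS attaining it, with success probability $\Theta$. In that LS's sequence of potential follow-up DCs, the gaps $G_1,G_2,\dots$ between successes are independent and geometric with mean $1/\Theta$. Their averages form a reversed martingale. By Doob's maximal inequality, with conditional probability at least $1/2$,
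$$G_1+\dots+G_j\le2j/\Theta\quad\text{for all }j. \tag{10}$$

Suppose that (10) holds. When the chosen LS has had $j-1$ follow-up successes, it has $s_i\ge j$ and $e_i+1\le G_1+\dots+G_j$. Its ratio $(e_i+1)/s_i$ is thus at most $2/\Theta$ throughout rounds $m+1,\dots,2m$.

Each of the $mh$ follow-up DCs in those rounds therefore goes to an LS whose ratio is at most $2/\Theta$. Every LS receiving one of them ends round $2m$ with $e_i\le2s_i/\Theta$. Summing over these LS gives $mh\le2N/\Theta$.

Since also $N\ge1$, we get $1+Mh\Theta\le17N$. Concavity then gives $u(N)\ge Z^*/17$. Hence $\mathrm E\,u(N)\ge\mathrm EZ^*/34$, and (9) completes the proof. ∎

**Theorem 6.** *Let $D=2$ and $d=0$. For every risk model, every $\lambda\in[0,1)$, every adaptive policy $\pi$ and every $t\ge0$,*
$$v_{\sigma_4}(t+7t_1)\ge v_\pi(t)/900 .$$

*Proof.* For $t<t_1$ the right-hand side is zero. Otherwise combine Lemmas 5 and 6, noting that $544/(1-e^{-1})<900$. ∎

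*4.2.4. Arbitrary risks on three levels.* With a third level, modest successes can indicate where much better LS are to be found. A policy that does not know the risk model cannot interpret this signal.

**Theorem 7.** *Let $D=3$, $d=0$ and $t_1=t_2=t_3=1$, so that $\kappa=1$. For every $r>0$ and $C\ge0$ there is a $\lambda<1$ with the following property. No adaptive policy $\sigma$ satisfies $v_\sigma(t+C)\ge r\,v_\pi(t)$ for all $t$, all risk models and all adaptive policies $\pi$.*

*Proof.* Fix an integer $J$, let $n$ be large, and put $\lambda=1-1/n$. Each target, that is, each level-1 unit, has a type uniform on $\{1,\dots,J\}$. An ordinary LS under a target of type $j$ has success probability $j/\sqrt n$. In risk model $j^*$, each LS under a target of type $j^*$ is instead *exceptional* with probability $1/n$, and all its DCs then succeed.

A policy $\pi$ that knows $j^*$ can proceed as follows.

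1. Open $J$ targets and take $\lfloor n/J\rfloor$ DCs from one LS under each. The observed frequencies identify the types with probability tending to 1 as $n\to\infty$. Type $j^*$ is present with probability at least $1-e^{-1}$.
2. Under a target identified as type $j^*$, take three DCs from each of $n$ new LS. If the type is correct, one of these LS is exceptional with probability at least $1-e^{-1}$. The probability that some ordinary LS gives three successes is at most $J^3/\sqrt n$.
3. Take $n$ DCs from an LS that gave three successes.

As $u(n)\ge(1-e^{-1})n$ and $(1-e^{-1})^3>1/5$, we have $v_\pi(5n)\ge n/5$ for large $n$.

Now run any $\sigma$ for time $10n$ in the model with no exceptional LS. For some $j^*$, the expected number of LS that it opens under targets of type $j^*$ is at most $10n/J$. Couple this run with a run in model $j^*$, so that they agree until an exceptional LS is opened. This happens with probability at most $10/J$. Since $u(m)\le\min\{m,n\}$ for integers $m$, in model $j^*$ we have
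$$v_\sigma(10n)\le10n/J+10J\sqrt n .$$
For $5n\ge C$ it follows that
$$\frac{v_\sigma(5n+C)}{v_\pi(5n)}\le\frac{50}J+\frac{50J}{\sqrt n}.$$
This is less than $r$ if first $J$ and then $n$ are chosen large enough. Neither choice depends on $\sigma$. ∎

## 5. Conclusions

Without feedback, a single rule is best in the worst case, up to a fixed lag, over all hierarchically exchangeable risks and all rates of geometrically diminishing returns. It opens units at level $k$ at a rate proportional to $1/t_k$, arranges them in the blocks $U_w$, and never returns to a unit it has left. The cost of not knowing the probabilities is exactly the factor $\kappa$, whether it is paid in speed or in value. For the two levels of [3], the rule takes on average $t_1/t_2$ DCs from each LS, and the factor is less than 2.

For gate models of any depth, the same factor holds with immediate feedback, provided that the policy stays with the parent unit of its first success. A fixed reporting delay at most doubles it. For general risk models with immediate feedback, the factor is bounded with two levels but can be unbounded with three.

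Some questions remain. The constants $2\kappa$ and 900 in Theorems 5 and 6 are not claimed to be sharp. We have not found the exact minimax fraction for a fixed discount rate, or for a fixed $\lambda>0$. The results assume known times, unlimited supplies and no costs other than time. Finite supplies, and trials that reveal the reason for a failure, would need further work.
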